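\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\title{Sharp error bounds for the prediction of functional ARMA processes without invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
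A functional ARMA$(p,q)$ process is commonly predicted from the first $d$ principal component scores of $n$ past curves. Klepsch, Kl\"uppelberg and Wei bounded the resulting excess error when the functional best linear predictor is given by bounded operators. We prove a bound for every stationary causal model, with no condition on that predictor and no invertibility. It is explicit in $n$, in the discarded variance, and in an increasing bound $w_k$ for the $k$-th power of the moving average companion operator. For submultiplicative $w$, the worst-case excess error tends to zero if and only if $\sum_k 1/w_k=\infty$. We find its exact order for all such $w$ when $p=0$, and for all $p$ when $w_k$ is a power of $k+1$.
\end{abstract}

\section{Introduction}

Daily records of traffic, pollution or electricity demand can be treated as a time series of curves $(X_t)_{t\in\Z}$. A standard way to forecast such a series is to replace each of $X_1,\dots,X_n$ by its first $d$ principal component scores, to predict the score vector $h$ steps ahead, and to convert the result into a curve $\wh X_{n+h}$. The price of this reduction is the \emph{excess error}
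\[
\Delta_{d,n,h}:=E\|X_{n+h}-\wh X_{n+h}\|^2-\sigma_{n,h}^2,
\]
where $\sigma^2_{n,h}$ is the error of the best linear predictor based on the complete curves. In practice $d$ is often chosen to make the discarded variance $\tau_d=\sum_{l>d}\lambda_l$ small, the $\lambda_l$ being the eigenvalues of the covariance operator. We ask what this guarantees about $\Delta_{d,n,h}$.

Aue, Dubart Norinho and H\"ormann \cite{ADH} bounded the excess error for autoregressions with Hilbert--Schmidt coefficients. Klepsch, Kl\"uppelberg and Wei \cite[Section 4.3]{KKW} treated ARMA$(p,q)$ processes. They assume that the functional best linear predictor equals $\sum_{i=1}^n g_iX_i$ with bounded operators $g_i$, and prove
\begin{equation}\label{old}
\Delta_{d,n,h}\le \tau_d+4\Big(\sum_{i=1}^n\|g_i\|\Big)^2\Big(\sum_{l>d}\sqrt{\lambda_l}\Big)^2
\end{equation}
if $\sum_l\sqrt{\lambda_l}<\infty$, together with a variant for Hilbert--Schmidt $g_i$. Once a moving average part is present, such $g_i$ need not exist, and their norms cannot be read off from the model. For invertible linear processes, Klepsch and Kl\"uppelberg \cite{KK} bound the error of an innovations algorithm by two tail sums, one of eigenvalues and one of the norms of the AR$(\infty)$ coefficients. This excludes moving average unit roots, which arise for instance from differencing. Seo \cite{Seo} shows under mild conditions that principal component predictors attain the optimal error asymptotically. The separate problem of estimating the model is studied by Kuenzer \cite{Kuenzer} and, with minimax rates for AR$(1)$ processes, by Mas and Roche \cite{MR}.

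In this paper we assume neither a bounded predictor nor invertibility. Let $\Theta$ be the companion operator of the moving average part, let $\|\Theta^k\|=O(w_k)$ with $w$ non-decreasing, and let $\sigma^2$ be the noise variance. Our main result, Theorem~\ref{main}, gives
\begin{equation}\label{new}
\Delta_{d,n,h}\le K\min_{1\le N\le n}\Big\{\frac{\sigma^2}{\sum_{k=1}^N 1/w_k}+\tau_d^*\,Nw_N^2\Big\},
\end{equation}
where $\tau_d^*=\tau_d$ if $p=0$ and $\tau_d^*=\tau_d\log(e+\sigma^2/\tau_d)$ if $p\ge1$. Theorem~\ref{sharp} supplies matching lower bounds. For $w_k=(k+1)^\beta$ with $0\le\beta<1$, the worst-case excess error has the exact order
\[
n^{-(1-\beta)}+(\tau_d^*)^{(1-\beta)/(2+\beta)},
\]
including the logarithm in $\tau_d^*$. For $\beta=1$ the rate is logarithmic, and for $\beta>1$ the worst-case error does not tend to zero. We know of no earlier published bound of this kind outside the invertible case. In the framework of \cite{KKW} we also remove the factor 4 and the condition $\sum_l\sqrt{\lambda_l}<\infty$ from \eqref{old}.

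Section~\ref{s2} fixes the notation. Section~\ref{s3} introduces the model and expresses the noise through the retained scores. The upper bounds are proved in Section~\ref{s4} and the lower bounds in Section~\ref{s5}. Section~\ref{s6} concludes.

\section{Methodology}\label{s2}

Background for this section can be found in Bosq \cite{Bosq}. Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2([0,1])$. For an operator $A$ we write $\|A\|$ for the operator norm and $\|A\|_\cN$ for the nuclear norm, the sum of the singular values. The operator $x\otimes y=\langle x,\cdot\rangle y$ has nuclear norm $\|x\|\|y\|$. The $\ell^2$-norm of a real sequence or array is $\|\cdot\|_2$.

We identify the space $L_H^2$ of square integrable $H$-valued random functions with $L^2(\Omega)\otimes H$. If $\cM$ is a closed subspace of $L^2(\Omega)$, the projection of $Y\in L^2_H$ on $\cM\otimes H$ is obtained by projecting every coordinate $\langle Y,x\rangle$ on $\cM$. This projection commutes with all bounded operators on $H$.

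A \emph{white noise} $(\eps_t)_{t\in\Z}$ is a sequence of centred elements of $L_H^2$ with a common covariance operator $C_\eps$ and vanishing cross-covariance operators. We put $\sigma^2=E\|\eps_0\|^2>0$.

For a centred, weakly stationary process $(X_t)_{t\in\Z}$, let $(\nu_l)_{l\in\N}$ be an orthonormal basis of eigenfunctions of its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Given $d\in\N$, let $P$ be the projection on the span of $\nu_1,\dots,\nu_d$, and set
\[
Q=I-P,\qquad \tau_d=E\|QX_0\|^2=\sum_{l>d}\lambda_l .
\]
As in \cite{KKW}, the second order structure of the process is regarded as known.

\section{Functional ARMA processes}\label{s3}

\subsection{Stationary functional ARMA processes}

For $p\ge0$, $q\ge1$ and bounded operators $\phi_i,\theta_j$ on $H$, possibly zero, consider
\begin{equation}\label{arma}
X_t=\sum_{i=1}^p\phi_iX_{t-i}+\eps_t+\sum_{j=1}^q\theta_j\eps_{t-j},\qquad t\in\Z .
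\end{equation}
The companion operators on $H^p$ and $H^q$ are
\[
\Phi x=\Big(\sum_{i=1}^p\phi_ix_i,\,x_1,\dots,x_{p-1}\Big),\qquad
\Theta x=\Big(-\sum_{j=1}^q\theta_jx_j,\,x_1,\dots,x_{q-1}\Big).
\]

\begin{assumption}\label{ass}
There are $a\ge1$, $b\in(0,1)$ and a sequence $1=w_0\le w_1\le\cdots$ such that $\|\Phi^k\|\le ab^k$ (if $p\ge1$) and $\|\Theta^k\|\le aw_k$ for all $k\ge0$.
\end{assumption}

The condition on $\Phi$ is equivalent to the stationarity condition of \cite{KKW}, namely $\|\Phi^{j}\|<1$ for some $j$. The condition on $\Theta$ is no restriction, since one may take $w_k=\max_{0\le j\le k}\|\Theta^j\|$. This choice is also \emph{submultiplicative}: $w_{j+k}\le w_jw_k$.

From now on Assumption~\ref{ass} is in force, and $K$ denotes constants that depend only on $p,q,a,b,w_1$. We have $\|\phi_i\|\le a$ and $\|\theta_j\|\le aw_1$. Iterating \eqref{arma} gives the stationary causal solution (see \cite[Section 3.1]{KKW})
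\begin{equation}\label{causal}
X_t=\sum_{j\ge0}\psi_j\eps_{t-j},\qquad \psi_0=I,\quad \|\psi_j\|\le Kb^j .
\end{equation}
Define $\tau_d^*$ as after \eqref{new}, with $\tau_d^*=0$ if $\tau_d=0$, and put
\[
S_N=\sum_{k=1}^N\frac1{w_k},\qquad \gamma_N=\frac{\sigma^2}{S_N}+\tau_d^*Nw_N^2,\qquad N\in\N .
\]
Since $S_N/N$ is non-increasing and at most 1,
\begin{equation}\label{reg}
\sigma^2\le N\gamma_N\le N'\gamma_{N'},\qquad 1\le N\le N'.
\end{equation}

\subsection{The vector process}

Let $\cM_t\subset L^2(\Omega)$ be the span of the scores $\langle X_s,\nu_l\rangle$ with $1\le s\le t$ and $l\le d$; thus $\cM_t=\{0\}$ for $t\le0$. We write $\Pi_t$ for the projection on $\cM_t$, and also for that on $\cM_t\otimes H$. The error in recovering the noise from the scores is
\[
\delta_t=E\|\eps_t-\Pi_t\eps_t\|^2\le\sigma^2 .
\]
By stationarity, $\delta_t$ is non-increasing in $t$. Put $\xi_t=(\eps_t,\dots,\eps_{t-q+1})$, and let $\iota:H\to H^q$ be the embedding as first component.

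\begin{lemma}\label{decomp}
For $s\ge p$ and $k\ge1$,
\begin{equation}\label{identity}
\eps_{s+k}=\iota^*\Theta^k\xi_s+O_{s,k}+Z_{s,k},
\end{equation}
where $O_{s,k}\in\cM_{s+k}\otimes H$ and $E\|Z_{s,k}\|^2\le K\tau_d^*\,kw_k^2$.
\end{lemma}

\begin{proof}
Equation \eqref{arma} says that $\xi_t=\Theta\xi_{t-1}+\iota(X_t-\sum_i\phi_iX_{t-i})$. With $t=s+k$, iteration yields
\[
\eps_t=\iota^*\Theta^k\xi_s+\sum_{i=0}^p\sum_{j=0}^{k-1}B_{ij}X_{t-i-j},\qquad \|B_{ij}\|\le a^2w_k .
\]
All time indices in the double sum lie between 1 and $t$. Replacing $X$ in this sum by $PX$ defines $O_{s,k}$, and replacing it by $QX$ defines $Z_{s,k}$.

Let $u_m=(E\|Q\psi_m\eps_0\|^2)^{1/2}$, so that $\sum_mu_m^2=\tau_d$ and $u_m\le K\sigma b^m$. For fixed $i$ and $m$, the terms $B_{ij}Q\psi_m\eps_{t-i-j-m}$, $0\le j<k$, are orthogonal. Hence
\[
(E\|Z_{s,k}\|^2)^{1/2}\le(p+1)a^2\sqrt k\,w_k\sum_{m\ge0}u_m .
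\]
If $p=0$, then $u_m=0$ for $m>q$, and $(\sum u_m)^2\le(q+1)\tau_d$. If $p\ge1$ and $\tau_d>0$, use $\sum u_m\le\sqrt{L\tau_d}+K\sigma b^L$ with $L=\lceil\log(e+\sigma^2/\tau_d)/\log(1/b)\rceil$. The case $\tau_d=0$ is trivial.
\end{proof}

\section{Prediction of functional ARMA processes}\label{s4}

\subsection{The vector and the functional best linear predictor}

The \emph{vector best linear predictor} of \cite{ADH,KKW}, written as a curve, is $\wh X_{n+h}=P\,\Pi_nX_{n+h}$. It is the projection of $X_{n+h}$ on $\cM_n\otimes PH$. The \emph{functional best linear predictor} $\wh X^G_{n+h}$ is the projection on the closure $G$ of $\{\sum_{i=1}^ng_iX_i: g_i\text{ bounded}\}$. Using rank one operators, one sees that $G=\mathcal G_n\otimes H$, where $\mathcal G_n$ is the closed span of all scores of $X_1,\dots,X_n$. Therefore
\begin{gather*}
\Delta_{d,n,h}=E\|\wh X^G_{n+h}-\wh X_{n+h}\|^2,\\
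\sigma_{n,h}^2=E\|X_{n+h}-\wh X^G_{n+h}\|^2\ge s_h^2:=\sum_{j=0}^{h-1}E\|\psi_j\eps_0\|^2 .
\end{gather*}

We begin with two elementary facts. The first sharpens the bounds of \cite{KKW} under their own hypothesis. The second shows that mere convergence needs no such hypothesis; compare \cite{Seo}.

\begin{proposition}\label{easy}
(i) If $\wh X^G_{n+h}=\sum_{i=1}^ng_iX_i$ with bounded $g_i$, then
\[
\Delta_{d,n,h}\le\tau_d+\Big(\sum_{i=1}^n\Big(\sum_{l>d}\lambda_l\|g_i\nu_l\|^2\Big)^{1/2}\Big)^2
\le\tau_d+\tau_d\Big(\sum_{i=1}^n\|g_i\|\Big)^2 .
\]
(ii) In every case, $\sup_{n,h}\Delta_{d,n,h}\to0$ as $d\to\infty$.
\end{proposition}

\begin{proof}
(i) $\wh X_{n+h}$ is the point of $\cM_n\otimes PH$ closest to $\wh X^G_{n+h}$. Comparison with $\sum_iPg_iPX_i$ gives $\Delta_{d,n,h}\le E\|Q\wh X_{n+h}^G\|^2+E\|\sum_ig_iQX_i\|^2$. The first term is at most $\tau_d$. For the second, use the triangle inequality and $E\|g_iQX_i\|^2=\sum_{l>d}\lambda_l\|g_i\nu_l\|^2$.

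(ii) As $d\to\infty$, the spaces $\cM_n\otimes PH$ increase and their union is dense in $G$. So $\Delta_{d,n,h}\to0$ for fixed $n,h$. By stationarity both prediction errors are non-increasing in $n$. Hence for $n\ge n_0$,
\[
\Delta_{d,n,h}\le\Delta_{d,n_0,h}+\sigma^2_{n_0,h}-\lim_{k\to\infty}\sigma^2_{k,h},
\]
which gives uniformity in $n$. Finally $\Delta_{d,n,h}\le E\|X_0\|^2-s_h^2\to0$ as $h\to\infty$.
\end{proof}

\subsection{Bounds for the error of the vector predictor}

We now state the main result. Since $s_h^2\le\sigma_{n,h}^2$ and $\tau_d\le\gamma_N$, it contains \eqref{new}.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, $\delta_N\le K\gamma_N$ for all $N\in\N$, and for all $d,n,h\in\N$,
\[
E\|X_{n+h}-\wh X_{n+h}\|^2\le s_h^2+\tau_d+Kb^{2h}\min_{1\le N\le n}\Big\{\frac{\sigma^2}{S_N}+\tau_d^*Nw_N^2\Big\}.
\]
The constant $K$ depends only on $p,q,a,b,w_1$.
\end{theorem}

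The difficulty is that the term $\Theta^k\xi_s$ in \eqref{identity} does not decay. We shall test \eqref{identity} against combinations of present and later recovery errors that are almost uncorrelated with $\xi_s$. The next lemma provides these combinations. It applies, on each dyadic scale, the determinant argument known as the elliptical potential lemma; see Lai and Wei \cite{LW}, and \cite{CVA} for related variants.

\begin{lemma}\label{potential}
Let $A$ be a linear map from $\R^m$ to a Hilbert space, with columns $x_1,\dots,x_m$, and let $\mu_1,\dots,\mu_m>0$. There are vectors $f^\alpha\in\R^m$, supported on $\{\alpha'\ge\alpha:\mu_{\alpha'}\le2\mu_\alpha\}$, such that
\[
\sum_{\alpha=1}^m\Big(\mu_\alpha\|f^\alpha\|_2^2+\mu_\alpha^{-1}\|x_\alpha-Af^\alpha\|^2\Big)\le4\pi\|A\|_\cN .
\]
\end{lemma}

\begin{proof}
We work in the finite-dimensional range of $A$. Fix $u=2^\ell$ with $\ell\in\Z$, and let $D=\{\alpha:u\le\mu_\alpha<2u\}$. For $\alpha\in D$ put $D_\alpha=\{\alpha'\in D:\alpha'\ge\alpha\}$ and $G_\alpha=u^2I+\sum_{\alpha'\in D_\alpha}x_{\alpha'}\otimes x_{\alpha'}$. Let $f^\alpha$ minimise $\|f\|_2^2+u^{-2}\|x_\alpha-Af\|^2$ among vectors supported on $D_\alpha$. By the ridge regression formula the minimum is $y_\alpha=\langle G_\alpha^{-1}x_\alpha,x_\alpha\rangle$. Moreover,
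\[
y_\alpha\le-\log(1-y_\alpha)=\log\det G_\alpha-\log\det(G_\alpha-x_\alpha\otimes x_\alpha).
\]
The right-hand side telescopes over $D$. So $\sum_{\alpha\in D}y_\alpha\le\sum_j\log(1+\varsigma_j^2/u^2)$, where the $\varsigma_j$ are the singular values of $A$. The indices in $D$ contribute at most $2u\sum_{\alpha\in D}y_\alpha$ to the sum in the lemma. It remains to note that
\[
\sum_{\ell\in\Z}2^{\ell+1}\log(1+\varsigma^24^{-\ell})\le4\int_0^\infty\log(1+\varsigma^2/u^2)\,du=4\pi\varsigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In Steps 1--3 we prove
\begin{equation}\label{rec}
\delta_{3N}\le\tfrac16\delta_N+K\gamma_N,\qquad N>p .
\end{equation}
We may assume $\delta_N>0$. Put $\eta=\sqrt{\delta_N}/\sigma$.

\emph{Step 1: the recovery errors.}
Let $(c_i,v_i)$ be the eigenpairs of $C_\eps$ with $c_i>0$. The variables $\zeta_{t,i}=\langle\eps_t,v_i\rangle/\sqrt{c_i}$ are orthonormal. Put $e_{t,i}=(I-\Pi_t)\langle\eps_t,v_i\rangle$ and $\delta_{t,i}=Ee_{t,i}^2$, so that $\sum_i\delta_{t,i}=\delta_t$. Define
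\[
\rho_{t,i}^2=\sum_{u=N+1}^{3N}\sum_j\big(E[\zeta_{t,i}e_{u,j}]\big)^2,\qquad\rho_t^2=\sum_i\rho_{t,i}^2 .
\]
Bessel's inequality gives
\begin{equation}\label{rho}
\sum_{t\in\Z}\rho_t^2\le\sum_{u=N+1}^{3N}\delta_u\le2N\delta_N .
\end{equation}
Every finite combination $F=\sum_{N<u\le3N}\sum_jf_{u,j}e_{u,j}$ satisfies
\begin{equation}\label{F}
|E[\zeta_{t,i}F]|\le\rho_{t,i}\|f\|_2,\qquad EF^2\le4\sum_{u,j}c_jf_{u,j}^2 .
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, write $F=\sum_uY_u-\sum_u\Pi_uY_u$ with $Y_u=\sum_jf_{u,j}\langle\eps_u,v_j\rangle$. The $Y_u$ are orthogonal. By causality $Y_u\perp\cM_{u-1}$, so $\Pi_uY_u\in\cM_u\ominus\cM_{u-1}$, and the $\Pi_uY_u$ are orthogonal as well. Each of the two sums therefore has second moment at most $\sum_{u,j}c_jf_{u,j}^2$.

\emph{Step 2: the test variables.}
Fix $s\in\{N+1,\dots,2N\}$ and $m\in\N$. Let $A$ have the columns
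\[
x_{k,i}=E[e_{s+k,i}\,\xi_s]\in H^q,\qquad 1\le k\le N,\quad i\le m,
\]
in lexicographic order. Thus $Af=E[F\xi_s]$ with $F=\sum_{k,i}f_{k,i}e_{s+k,i}$. For $0\le l<q$, component $l+1$ of $Af$ is $\sum_j\sqrt{c_j}\,E[F\zeta_{s-l,j}]v_j$. This writes $A$ as a sum of rank one operators, and \eqref{F} yields
\[
\|A\|_\cN\le\sum_{l=0}^{q-1}\sum_j\sqrt{c_j}\,\rho_{s-l,j}\le\sigma\sum_{l=0}^{q-1}\rho_{s-l}.
\]
Apply Lemma~\ref{potential} with $\mu_{k,i}=\eta c_i/w_k$. With $r^{k,i}=x_{k,i}-Af^{k,i}$ and
\[
\Lambda_{k,i}=c_i\|f^{k,i}\|_2^2+\frac{w_k^2}{\eta^2c_i}\|r^{k,i}\|^2,
\]
we obtain
\begin{equation}\label{Lambda}
\sum_{k=1}^N\sum_{i\le m}\frac{\Lambda_{k,i}}{w_k}\le\frac{4\pi\sigma}{\eta}\sum_{l=0}^{q-1}\rho_{s-l}.
\end{equation}

Now fix $(k,i)$, put $t=s+k$, and let $F$ be the combination with coefficients $f^{k,i}$. It involves only pairs $(k',j)$ with $k'\ge k$ and $c_j\le2c_iw_N/w_k$. Consequently $e_{t,i}-F\perp\cM_t$, and $EF^2\le8(w_N/w_k)\Lambda_{k,i}$ by \eqref{F}. Also $E[(e_{t,i}-F)\xi_s]=r^{k,i}$. Multiply the $v_i$-coordinate of \eqref{identity} by $e_{t,i}-F$ and take expectations. The term $O_{s,k}$ drops out, leaving
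\[
\delta_{t,i}=\sqrt{c_i}\,E[\zeta_{t,i}F]+\langle\iota^*\Theta^kr^{k,i},v_i\rangle+E\big[\langle Z_{s,k},v_i\rangle(e_{t,i}-F)\big].
\]
Set
\[
z_{k,i}=\big(E\langle Z_{s,k},v_i\rangle^2\big)^{1/2},\qquad B_{k,i}=\rho_{s+k,i}+a\eta\sqrt{c_i}+z_{k,i}\sqrt{8w_N/w_k}.
\]
Then $\delta_{t,i}\le z_{k,i}\sqrt{\delta_{t,i}}+B_{k,i}\sqrt{\Lambda_{k,i}}$. Hence, for every $\vartheta\in(0,1)$,
\begin{equation}\label{point}
\delta_{s+k,i}\le z_{k,i}^2+\vartheta B_{k,i}^2+\vartheta^{-1}\Lambda_{k,i}.
\end{equation}

\emph{Step 3: averaging.}
All quantities in \eqref{point} depend on $s$. Apply to them the operation
\[
\Av=\frac1{NS_N}\sum_{s=N+1}^{2N}\ \sum_{k=1}^N\frac1{w_k}\sum_{i\le m}.
\]
By \eqref{rho}, $\Av(\rho_{s+k,i}^2)\le2\delta_N$. By the choice of $\eta$, $\Av(\eta^2c_i)\le\delta_N$. By Lemma~\ref{decomp},
\[
\Av(z_{k,i}^2)\le\Av(z_{k,i}^2w_N/w_k)\le K\tau_d^*Nw_N^2 .
\]
Finally, \eqref{rho} implies $\sum_{s=N+1}^{2N}\rho_{s-l}\le N\sqrt{2\delta_N}$, so \eqref{Lambda} gives $\Av(\Lambda_{k,i})\le4\sqrt2\,\pi q\,\sigma^2/S_N$. As $m\to\infty$, $\Av(\delta_{s+k,i})$ tends to a weighted mean of the numbers $\delta_{s+k}\ge\delta_{3N}$. Thus
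\[
\delta_{3N}\le K\vartheta\,\delta_N+K\tau_d^*Nw_N^2+K\vartheta^{-1}\sigma^2/S_N,
\]
and a sufficiently small $\vartheta$ gives \eqref{rec}.

\emph{Step 4: iteration.}
Let $N_j=3^j(p+1)$ and $y_j=\delta_{N_j}/\gamma_{N_j}$. By \eqref{reg} and \eqref{rec}, $y_0\le p+1$ and $y_{j+1}\le y_j/2+3K$. So the $y_j$ are bounded by a constant $K$. For $N_j\le N<N_{j+1}$ we get $\delta_N\le\delta_{N_j}\le K\gamma_{N_j}\le3K\gamma_N$. For $N\le p$ we have $\delta_N\le\sigma^2\le p\gamma_N$. This proves the first assertion.

\emph{Step 5: prediction.}
Let $N\le n$. For all $j\ge0$,
\[
\delta_{n-j}\le\delta_{N-j}\le K(j+1)\gamma_N .
\]
For $j<N$ this follows from Step 4, \eqref{reg} and $N/(N-j)\le j+1$; for $j\ge N$ it follows from $\sigma^2\le N\gamma_N$. The noise after time $n$ is orthogonal to $\cM_n$ and to all earlier noise, and $\cM_{n-j}\subset\cM_n$. Hence \eqref{causal} gives
\begin{align*}
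E\|X_{n+h}-\wh X_{n+h}\|^2&\le\tau_d+E\|(I-\Pi_n)X_{n+h}\|^2\\
&\le\tau_d+s_h^2+\Big(\sum_{j\ge0}\|\psi_{h+j}\|\sqrt{\delta_{n-j}}\Big)^2\le\tau_d+s_h^2+Kb^{2h}\gamma_N .\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{innov}
The proof does not use that the $\nu_l$ are eigenfunctions. It applies to any orthogonal projection $P$, for example on a Fourier or spline space, with $\tau_d$ replaced by $E\|QX_0\|^2$. The choice $P=I$ gives $\sigma_{n,h}^2-s_h^2\le K\sigma^2/S_n$ and $\delta_n\le K\sigma^2/S_n$. In particular, if $\sum_k1/w_k=\infty$, then $(\eps_t)$ is the Wold innovation of $(X_t)$, whatever the noise covariance. This holds even though $\|\Theta^k\|$ may grow like $k\log k$.
\end{remark}

\section{Worst-case analysis}\label{s5}

Fix $p,q,a,b$ and $w$. Let $\cR(n,\tau)$ be the supremum of $\Delta_{d,n,h}$ over all $d,h\in\N$ and all processes \eqref{arma} that satisfy Assumption~\ref{ass}, $\sigma^2\le1$ and $\tau_d\le\tau$. Define
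\[
N_\tau=\min\{N\in\N:\tau Nw_N^2S_N\ge1\}.
\]
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,q,a,b,w_1$, and on $\beta$ where it appears.

\begin{theorem}\label{sharp}
Let $w$ be submultiplicative and let $a\ge a_0$, where $a_0$ depends only on $p,q,b$. The following hold for $n\in\N$ and $0<\tau\le1/2$.

(i) $\cR(n,\tau)\gtrsim1/S_{\min(n,N_\tau)}$. If $p=0$, then $\cR(n,\tau)\asymp1/S_{\min(n,N_\tau)}$.

(ii) If $\sum_k1/w_k=\infty$, then $\cR(n,\tau)\to0$ as $n\to\infty$ and $\tau\to0$. Otherwise $\inf_{n,\tau}\cR(n,\tau)>0$.

(iii) If $w_k=(k+1)^\beta$, then
\[
\cR(n,\tau)\asymp
\begin{cases}
n^{-(1-\beta)}+\tau^{(1-\beta)/(2+\beta)},&0\le\beta<1,\ p=0,\\
n^{-(1-\beta)}+\big(\tau\log(1/\tau)\big)^{(1-\beta)/(2+\beta)},&0\le\beta<1,\ p\ge1,\\
1/\log(n+1)+1/\log(1/\tau),&\beta=1,\\
1,&\beta>1 .
\end{cases}
\]
\end{theorem}

The proof needs two lemmas. The first reduces lower bounds to finding a deterministic noise path that the retained coordinates cannot see.

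\begin{lemma}\label{reduce}
Let $(V_t,U_t)$ be a causal ARMA$(1,1)$ process in $\R^d\oplus\R$ with coefficients $\phi,\theta$, whose noise $\eps_t$ has an invertible covariance matrix $\Gamma$. Suppose that $EU_0^2<\tau$ and that the covariance matrix of $V_0$ is at least $\tau I$. Let $(\bar\eps_t)$ be a finitely supported deterministic sequence, zero for $t>n$, and let $(\bar V_t,\bar U_t)$ be the causal output of the model for this input. Suppose that
\[
\bar V_1=\dots=\bar V_n=0,\qquad\sum_t\langle\Gamma^{-1}\bar\eps_t,\bar\eps_t\rangle\le\Xi .
\]
Then there is an ARMA$(1,1)$ process in $H$ with noise variance at most $8\tr\Gamma$ and
\[
\tau_d\le\tau,\qquad\Delta_{d,n,1}\ge\|\bar V_{n+1}\|^2/\Xi .
\]
The $k$-th powers of its coefficients have norms at most $4\|\phi^k\|$ and $4\|\theta^k\|$.
\end{lemma}

\begin{proof}
Choose $\mu\in(0,1)$ so small that $D_t=(U_t,\mu\eps_t)$ has $E\|D_t\|^2<\tau$. Then $(V_t,D_t)$ is an ARMA$(1,1)$ process with noise $(\eps_t,\mu\eps_t)$ and coefficients $\phi\oplus0$, $\theta\oplus0$. Let $BV_t$ be the linear regression of $D_t$ on $V_t$. Since $\tau\|B\|^2\le E\|BV_t\|^2<\tau$, the map $(v,x)\mapsto(v,x-Bv)$ and its inverse have norm at most 2.

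Put $X_t=(V_t,D_t-BV_t)$, embed its state space isometrically in $H$, and extend the conjugated coefficients by zero. The bounds on the noise and on the coefficients follow. The covariance operator of $X_t$ is block diagonal; its first block is at least $\tau I$ and the rest has trace less than $\tau$. Hence $PX_t=V_t$ and $\tau_d<\tau$.

The vector $(V_n,U_n,\eps_n)$ is a linear function of $X_n$. So $X_{n+1}-\wh X^G_{n+1}$ is the noise of $X$ at time $n+1$. Let $Y=\sum_t\langle\Gamma^{-1}\bar\eps_t,\eps_t\rangle$. Then $EY^2\le\Xi$ and $E[Y\eps_t]=\bar\eps_t$, whence $E[YV_t]=\bar V_t$. Thus $Y$ is orthogonal to $\cM_n$ and to $\eps_{n+1}$, and
\[
\bar V_{n+1}=E\big[Y\,P(\wh X^G_{n+1}-\wh X_{n+1})\big].
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second lemma constructs the path. A weak, sign-coded input travels along a weighted shift and is concentrated by a matched filter, as in the pulse compression used in radar.

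\begin{lemma}\label{wave}
Let $w$ be submultiplicative, and let $M,N\in\N$ be such that $M$ divides $N$ and $S_N\le2M$. There are a finite-dimensional Euclidean space $\cE$, an operator $T$ and a covariance operator $C$ on $\cE$, a unit vector $y\in\cE$, and a real sequence $(g_t)$ supported on $-4N<t\le-3N$, with the following properties.

(a) $\|T^k\|\le9w_k$ for all $k\ge0$, $\tr C\le2$ and $C\ge I/(5N)$.

(b) $\|g\|_2^2=1/(Nw_N^2)$ and $\sum_t(g_t-g_{t-1})^2\le4\|g\|_2^2/M$.

(c) The solution of $x_t=Tx_{t-1}+g_ty$ that vanishes for $t\le-4N$ satisfies
\[
\|x_0\|\ge\tfrac12,\qquad\sum_{t\le0}\langle C^{-1}x_t,x_t\rangle\le288M .
\]
\end{lemma}

\begin{proof}
Put $W=w_N$, $J=N/M$, and $w_i=1$ for $i<0$. Then $w_{i+k}\le w_iw_k$ for $i\in\Z$ and $k\ge0$, and $N/W\le S_N\le2M$.

\emph{The signs.}
Let $\chi_i=\pm1$ for $0\le i<N$, constant on each block $jM\le i<(j+1)M$, and let $\chi_i=0$ otherwise. The even function $\kappa(i)=\sum_l\chi_l\chi_{l+i}$ is linear between consecutive multiples of $M$. For independent uniform block signs, the mean of $\sum_j\kappa(jM)^2$ is $M^2(2J^2-J)$, a classical computation \cite{NB}. Fix signs for which this sum is at most $2N^2$. Reversing every second block multiplies $\kappa(jM)$ by $(-1)^j$, so we may assume $\kappa(M)\ge0$. Linear interpolation and convexity give
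\begin{equation}\label{kappa}
\|\kappa\|_2^2\le2MN^2,\qquad\kappa(i)\ge N(1-|i|/M)\quad\text{for }|i|\le M .
\end{equation}
Define $g_t=\chi_{-t-3N}/(WN)$. Then (b) holds.

\emph{The space.}
Let $\cE$ consist of the real sequences $u=(u_i)_{-M\le i<4N}$, so that $\dim\cE\le5N$. Let $(Tu)_i=u_{i-1}$, with $u_{-M-1}=0$. Put $\alpha_i=\min(w_i,W)^{1/2}$ and, for $0\le i<3N$,
\[
(\cK u)_i=\frac1M\sum_{l=0}^{N-1}\chi_lu_{i+l},\qquad\omega_i=\frac W{w_{3N-M-i}} .
\]
Equip $\cE$ with the norm $\|u\|^2=\|\alpha u\|_2^2+\|\omega\,\cK u\|_2^2$, where the products are coordinatewise. The $\omega_i$ are non-decreasing, at most 1 for $i\le N$, and equal to $W$ for $i\ge3N-M$. Furthermore,
\begin{equation}\label{sums}
\sum_i\alpha_i^{-2}\le M+1+S_N+3N/W\le10M,\qquad\sum_i\omega_i\le W(M+S_{3N})\le7MW .
\end{equation}
Let $y_i=M^{-1/2}$ for $i<0$ and $y_i=0$ otherwise. Then $\cK y=0$ and $\|y\|=1$.

\emph{Powers of $T$.}
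We have $\alpha_{i+k}\le w_k\alpha_i$ and $\omega_{i+k}\le w_k\omega_i$. For $i\ge k$, $(\cK T^ku)_i=(\cK u)_{i-k}$. For $i<k$, \eqref{sums} gives $|(\cK T^ku)_i|\le M^{-1}\sum_j|u_j|\le\sqrt{10/M}\,\|u\|$. Therefore
\[
\|T^k\|^2\le w_k^2+\frac{10}M\sum_{0\le i<\min(k,3N)}\omega_i^2 .
\]
The last sum is at most $k\le w_kS_k\le2Mw_k$ if $1\le k\le N$, and at most $7MW^2\le7Mw_k^2$ if $k>N$. So $\|T^k\|^2\le71w_k^2$.

\emph{The path.}
For $t\le0$ we have $x_t=\sum_{j=0}^{4N-1}g_{t-j}T^jy$, and $(x_t)_i=M^{-1/2}\sum_{r=1}^Mg_{t-i-r}$ for $i\ge0$. Hence
\begin{equation}\label{filter}
(\cK x_t)_i=\frac1{WNM^{3/2}}\sum_{r=1}^M\kappa(i+r-t-3N).
\end{equation}
For $t=0$ and each of the $M$ indices $3N-M\le i<3N$, the sum in \eqref{filter} is at least $NM/2$ by \eqref{kappa}. Thus $\omega_i(\cK x_0)_i\ge1/(2\sqrt M)$ for these $i$, and $\|x_0\|\ge1/2$.

Let $A$ be the operator with columns $x_t\in\cE$, $-4N<t\le0$. Then $\|A\|_\cN\le\|A_1\|_\cN+\|A_2\|_\cN$, where $A_1$ and $A_2$ have the columns $\alpha x_t$ and $\omega\,\cK x_t$ in $\ell^2$. The operator $A_1$ is the sum over $0\le j<4N$ of $(g_{t-j})_t\otimes\alpha T^jy$. So
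\[
\|A_1\|_\cN\le4N\sqrt W\,\|g\|_2=4\sqrt{N/W}\le4\sqrt{2M}.
\]
Substituting $j=i+r$ in \eqref{filter} gives
\[
A_2=\frac1{WNM^{3/2}}\sum_{j=1}^{3N+M-1}\big(\kappa(j-t-3N)\big)_t\otimes\big(\omega_i\mathbf 1_{\{j-M\le i<j\}}\big)_i .
\]
The second factor has norm at most $\sqrt M\,\omega_{\min(j,3N)-1}$. By \eqref{sums} these norms add up to at most $8M^{3/2}W$, so \eqref{kappa} yields $\|A_2\|_\cN\le8\sqrt{2M}$. Altogether $\|A\|_\cN^2\le288M$.

Finally set $C=(AA^*)^{1/2}/\|A\|_\cN+I/(5N)$. Then $\tr C\le2$, and the sum in (c) equals $\tr(C^{-1}AA^*)\le\|A\|_\cN^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Given $N_0\in\N$, to be chosen, put $M=\lceil S_{N_0}\rceil$ and $N=M\lceil N_0/M\rceil$. Then $N_0\le N\le2N_0$, $S_N\le2M$ and $M\asymp S_{N_0}$. Take $\cE,T,C,y,g,x$ from Lemma~\ref{wave}. Let
\[
\tau'=\min\{\tau/100,\ 1/(500N)\},
\]
so that $C\ge100\tau'I$. All noise sequences below are independent centred Gaussian white noises; $\eps'_t$ has covariance $C$, and $\zeta_t$ is real with variance $\tau'$. We abbreviate $t'=t-n-1$.

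We shall apply Lemma~\ref{reduce}, with $100\tau'$ in place of $\tau$, to models with $\tr\Gamma\le3$, $\|\phi\|\le b$ and $\|\theta^k\|\le18w_k$. Dividing the resulting process by 5 ensures $\sigma^2\le1$. Padded with zero coefficients, it is an ARMA$(p,q)$ process satisfying Assumption~\ref{ass} for $a\ge a_0(p,q,b)$; here $p=0$ is allowed if $\phi=0$. Hence $\cR(n,\tau)\ge\|\bar V_{n+1}\|^2/(25\,\Xi)$.

(i) Take $N_0=\min(n,N_\tau)$ and the MA$(1)$ model
\[
V_t=\eps'_t-T\eps'_{t-1}-\zeta_{t-1}y,\qquad U_t=\zeta_t .
\]
It meets the requirements above by Lemma~\ref{wave}(a). For $t\le n$ use the input $\bar\eps'_t=x_{t'}$, $\bar\zeta_t=g_{t'+1}$. Then $\bar V_t=0$ for $t\le n$ and $\bar V_{n+1}=-x_0$, and we may take
\[
\Xi=288M+1/(\tau'Nw_N^2).
\]
If $N_0=N_\tau$, the second term is at most $\max(100S_{N_0},500)\le500M$. If $N_0=n$, use $\bar\zeta=0$ instead. This does not change $\bar V_1,\dots,\bar V_{n+1}$, because $g_t=0$ for $t\ge-n$, and it allows $\Xi=288M$. In both cases $\cR(n,\tau)\gtrsim1/M\asymp1/S_{N_0}$.

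Now let $p=0$. If $N_\tau\ge2$, apply Theorem~\ref{main} at the index $N'=\min(n,N_\tau-1)$, where $\gamma_{N'}\le2/S_{N'}\le4/S_{N_0}$. If $N_\tau=1$, use $\Delta_{d,n,h}\le E\|X_0\|^2\le K$. This gives the matching upper bound.

(ii) The function $\tau\log(e+\sigma^2/\tau)$ increases in $\tau$ and in $\sigma^2$. So Theorem~\ref{main} gives, for every $p$,
\begin{equation}\label{Rup}
\cR(n,\tau)\lesssim\min_{1\le k\le n}\big\{1/S_k+\tau\log(e+1/\tau)\,kw_k^2\big\}.
\end{equation}
This tends to zero if $S_k\to\infty$. If $S_k$ is bounded, use (i).

(iii) The case $\beta>1$ follows from (ii) and $\cR\le K$. For $\beta=1$ we have $S_k\asymp\log(k+1)$ and $N_\tau\le\lceil2/\tau\rceil$. Combine (i) with \eqref{Rup} at $k=\min(n,\lceil\tau^{-1/4}\rceil)$. For $\beta<1$ we have $S_k\asymp k^{1-\beta}$ and $N_\tau\asymp\tau^{-1/(2+\beta)}$, so (i) settles $p=0$.

There remains the case $\beta<1$, $p\ge1$. Put
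\[
N_0=\big\lceil(\tau\log(1/\tau))^{-1/(2+\beta)}\big\rceil .
\]
The upper bound is \eqref{Rup} at $k=\min(n,N_0)$. In view of (i), it suffices to prove $\cR(n,\tau)\gtrsim1/M$ for all $n$ and all sufficiently small $\tau$. For such $\tau$ we have $\tau'=\tau/100$.

Let $\rho=b/2$. Let $L$ be the largest integer such that $m=20L\rho^{-L}$ satisfies $Lm^2\le M$. Then $L\asymp\log M\asymp\log(1/\tau)$. Put $r=1-1/m$ and $\ell_j=(L-1-j)/L$. Take further real noises $\eta_t$ with variance $\rho^2m^2L\tau'$ and $\eta^1_t,\dots,\eta_t^{L-1}$ with variance $100\tau'$. Define $V_t=(V'_t,V_t^0,\dots,V_t^{L-1})$ and $U_t$ by the ARMA$(1,1)$ equations
\begin{align*}
V'_t&=\eps'_t-T\eps'_{t-1}-\rho U_{t-1}y,\\
V^0_t&=\eta_t-r\eta_{t-1}-\rho U_{t-1},\\
V^j_t&=\eta^j_t+\rho V^{j-1}_{t-1},\qquad1\le j<L,\\
U_t&=\zeta_t+\frac1{\rho m}\Big(\eta_{t-1}-\sum_{j=0}^{L-2}\ell_j(r/\rho)^jV^j_{t-1}\Big).
\end{align*}
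Here $\|\phi\|\le\sqrt2\rho+L\rho^{1-L}/m\le b$, $\|\theta^k\|\le9w_k$ and $\tr\Gamma\le3$. The covariance of $V_t$ dominates that of its noise, which is at least $100\tau'I$.

Next we bound $EU_0^2$. The difference $V^j_t-\rho^jV^0_{t-j}$ has standard deviation at most $20\sqrt{\tau'}$. Substituting in the last equation and summing by parts gives
\[
U_t=\zeta_t+\frac1{\rho mL}\sum_{j=0}^{L-1}r^j\eta_{t-1-j}+R_t+\frac1m\sum_{j=0}^{L-2}\ell_jr^jU_{t-2-j},
\]
where $R_t$ collects these differences and has standard deviation at most $20L\rho^{-L}\sqrt{\tau'}/m=\sqrt{\tau'}$. The first two terms also have standard deviation at most $\sqrt{\tau'}$, and $L/m\le1/20$. So $(EU_0^2)^{1/2}\le\frac{60}{19}\sqrt{\tau'}$, and $EU_0^2<100\tau'$ as required.

For $t\le n$ use the input
\[
\bar\eps'_t=x_{t'},\qquad\bar\eta_t=\sum_{j\ge0}r^jg_{t'-j},\qquad\bar\eta^j_t=0,\qquad\rho\bar\zeta_t=g_{t'+1}-\frac{\bar\eta_{t-1}}m .
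\]
By induction, $\bar V_t=0$ and $\rho\bar U_t=g_{t'+1}$ for $t\le n$, and then $\bar V'_{n+1}=-x_0$. Clearly $\|\bar\eta\|_2\le m\|g\|_2$. Since $\rho\bar\zeta_t=m^{-1}\sum_{j\ge0}r^j(g_{t'+1}-g_{t'-1-j})$, Lemma~\ref{wave}(b) gives
\[
\rho\|\bar\zeta\|_2\le\frac1m\sum_{j\ge0}r^j(j+2)\,\frac{2\|g\|_2}{\sqrt M}=\frac{2(m+1)\|g\|_2}{\sqrt M}\le\frac{4\|g\|_2}{\sqrt L}.
\]
We may therefore take
\[
\Xi=288M+\frac{17}{\rho^2\tau'LNw_N^2}.
\]
As $\tau'L\asymp N^{-(2+\beta)}$, the second term has order $N^{1-\beta}\asymp M$. Hence $\cR(n,\tau)\gtrsim1/M$.
\end{proof}

\begin{remark}
The processes in this proof are Gaussian, and their coefficients and one-step functional predictors have finite rank. They therefore satisfy the hypotheses of \cite{KKW}. Since $\cR(n,\tau)\gtrsim1/S_n$ however small $\tau$ is, the norms $\|g_i\|$ in \eqref{old} and in Proposition~\ref{easy}(i) cannot be bounded in terms of $n$ and the constants of Assumption~\ref{ass}. For the same reason, the dependence on $n$ cannot be removed from \eqref{new}.
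\end{remark}

\section{Conclusions}\label{s6}

We have bounded the error of the principal component predictor for all stationary causal functional ARMA$(p,q)$ processes, using only the norms of the powers of the two companion operators, the noise variance and the discarded variance. A long record and a high proportion of explained variance guarantee an almost optimal forecast exactly when $\sum_k1/w_k$ diverges. If $\Theta$ is power bounded, as in an MA$(1)$ model with $\|\theta_1\|\le1$, the worst-case excess error has order $1/n+\sqrt{\tau_d}$ for moving averages. With an autoregressive part it has order $1/n+\sqrt{\tau_d\log(1/\tau_d)}$.

These are worst-case orders, and an individual process may behave better. For $p\ge1$ and general $w$, our upper and lower bounds differ by the logarithmic factor multiplying $\tau$ in \eqref{Rup}. The additional error caused by estimating the second order structure has not been considered.

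\end{document}
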